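\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\grad}{\mathrm{grad}\,}
\newcommand{\hess}{\mathrm{Hess}\,}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Tr}{\operatorname{Tr}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Zeroth-order Riemannian Optimization with a Nonsmooth Term:\\
The Oracle Complexity of Approximate Local Minimizers in High Dimension}
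\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $f+h$ over a $d$-dimensional Riemannian manifold, where $f$ is a black box with $L_H$-Lipschitz Hessian and $h$ is a known nonsmooth function. Call a point an $\epsilon$-local minimizer if no point within distance $r=\sqrt{\epsilon/L_H}$ improves the objective by more than $\epsilon r$. For small $\epsilon$ and $d\gtrsim\epsilon^{-3}\log(1/\epsilon)$, we determine the worst-case number of function evaluations needed to find such a point. It is $\Theta(d^2/\epsilon^{3/2})$ with exact values. It is $\Theta(d^2/\epsilon^{2})$, up to a logarithm, with noisy values whose sample functions have Lipschitz Hessians, bounded Hessian noise and bounded gradient variance. With gradients or Hessian-vector products, $d^2$ is replaced by $d$. The lower bounds apply to all randomized algorithms. They hold for a suitably scaled $\ell_1$ penalty, on $\R^d$ or on a sphere of suitable radius, and for nonnegativity constraints. Thus the almost dimension-free escape from saddle points known in smooth optimization does not extend to these problems, and with exact values it is optimal to rebuild the entire Hessian at every step. The upper bounds hold on every complete manifold and count oracle calls only.
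\end{abstract}

\section{Introduction}
This paper is about the problem
\begin{equation}\label{problem}
\min_{x\in\M}\ p(x):=f(x)+h(x).
\end{equation}
Here $\M$ is a complete Riemannian manifold of dimension $d$, the smooth function $f(x)=\E_\xi F(x,\xi)$ can be accessed only through values $F(x,\xi)$, and $h$ is a known function such as an $\ell_1$ penalty or the indicator of a constraint.

Li, Balasubramanian and Ma \cite{LBM} began the complexity analysis of \eqref{problem} in this oracle model. They find an $\epsilon$-stationary point with $O(d/\epsilon^4)$ evaluations, with or without a convex nonsmooth term. For $h\equiv0$ they also find an approximate local minimizer, by estimating the Riemannian Hessian, with $O(d/\epsilon^{3.5}+d^4/\epsilon^{2.5})$ evaluations. They name the scaling of this second-order method to higher dimension as a problem for future work, and they do not treat local minimizers when $h\not\equiv0$.

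For smooth problems, Hessian estimation can be avoided. Perturbed gradient descent escapes saddle points with a number of gradients that is polylogarithmic in $d$, in Euclidean space \cite{Jin} and on manifolds \cite{CB,SFF}. Euclidean zeroth-order methods achieve a cost that is nearly linear in $d$ \cite{ZXG}. So a nonsmooth term alone does not spoil the linear dependence on $d$, and neither does the demand for a local minimizer alone. One may hope that the two together do not spoil it either. In the first-order setting, Jin et al.\ \cite{Jin} asked whether their guarantees have an analogue under constraints.

We show that the two together do spoil it. We use a notion of approximate local minimizer stated in terms of function values (Definition~\ref{def:lm}). For this notion and in high dimension, every algorithm must pay the price of a full Hessian of order $\epsilon^{-3/2}$ times, and of order $\epsilon^{-2}$ times in the presence of noise. A trust-region method attains these bounds.

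\subsection{Related Works}
Finite-difference Newton methods for smooth problems need about $d^2/\epsilon^{3/2}$ exact evaluations \cite{CGT12}. Reusing Hessians lowers this to $d^{3/2}/\epsilon^{3/2}$ \cite{DG}. Our results rule out any such saving for local minimizers of \eqref{problem}. Measuring optimality by the decrease available in a ball, and treating subproblems over known sets as free, follows Cartis, Gould and Toint \cite{CGT20}, although we fix the radius of the ball. Their methods, and that of \cite{MOJ}, use full Hessians. First-order methods that escape constrained or nonsmooth saddle points rely on additional structure, such as strict complementarity or a smooth Moreau envelope \cite{Lu,DDD}. Our algorithm combines the ball subproblem with the recursive Hessian estimator of \cite{Shen,ZG}. It is an adaptation of known ideas, and our main contribution is the lower bound.

Checking constrained second-order conditions is NP-hard \cite{MK,NLR}; see \cite{KPP} for the computational complexity of the search problem. Such results do not bound the number of oracle calls. For smooth problems, escaping a saddle point takes $\Omega(\log d)$ gradients for randomized methods \cite{SER} and $\Omega(d)$ for deterministic ones (see \cite{DJSB}). Zeroth-order lower bounds that are linear in $d$, jointly with the optimal power of $\epsilon$, were recently proved for stationary points \cite{XY}. We know of no earlier bound for randomized local minimization in which $d^2$ multiplies a power of $1/\epsilon$. Our construction borrows the chain of hidden directions from \cite{CDHS}, and smooth indicators of progress from \cite{ACD}.

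Each link of our chain contains a sparse vector planted below the spectral edge of a random matrix. This is a familiar source of hardness \cite{BKW}. Lower bounds for such models are known for a bounded number of first-order iterations \cite{CMW,MW}, for low-degree polynomials \cite{FJSW}, and for query models with bounded precision \cite{RWYZ}. We need a statement about quadratically many exact adaptive measurements, and we prove it directly.

\subsection{Motivating Applications}
\subsubsection{Sparse Principal Component Analysis}
The standard nonsmooth example of \eqref{problem} is sparse PCA \cite{CMSZ,LBM}. With one component, it minimizes $-x^\top Yx+\lambda\|x\|_1$ over the unit sphere. Proposition~\ref{prop:spca} shows that this problem already requires $\Omega(d^2)$ evaluations at a fixed accuracy. The reason is that the directions of most negative curvature can be dense, and hence blocked by the penalty. They then mask the one sparse direction that leads downhill.

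\subsubsection{Black-box Problems with Sign Constraints}
Physical parameters such as gains and stiffnesses are often required to be nonnegative. Theorem~\ref{thm:lower} shows that this simple constraint already produces the full worst-case complexity of \eqref{problem}.

\subsection{Main Contributions}
Let $\Delta$ bound the initial gap, $\sigma^2$ the variance of the sample gradients, and $\sigma_H$ the noise in the sample Hessians. The sample Hessians are assumed to be $L_H$-Lipschitz.
\begin{enumerate}[leftmargin=15pt]
\item In Section~\ref{sec:lower} we prove that every randomized algorithm needs
\begin{equation}\label{rate}
\Omega\left(d^2\Delta\left(\frac{\sqrt{L_H}}{\epsilon^{3/2}}+\frac{\sigma_H}{\epsilon^2}\right)\right)
\end{equation}
evaluations, provided that $\epsilon$ is small, $d\gtrsim\epsilon^{-3}\log(1/\epsilon)$ and $\sigma\ge\sigma_H^2/L_H$ (Theorem~\ref{thm:lower}). The bound holds for an $\ell_1$ penalty of weight $\Theta(\epsilon/\sqrt d)$, on $\R^d$ or on a sphere whose radius depends on the parameters. It also holds for the nonnegative orthant. Samples may be reused without limit.
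\item With gradients and Hessian-vector products, \eqref{rate} holds with $d$ in place of $d^2$. On the orthant, both bounds remain true if the algorithm may instead return any point close to an exact local minimizer. For these solution concepts, the question of \cite{Jin} has a negative answer.
\item In Section~\ref{sec:upper} we match the lower bounds on every complete manifold and for every lower semicontinuous $h$ (Theorem~\ref{thm:upper}). For all $d$, the cost is $\widetilde O(d^2/\epsilon^2+d/\epsilon^{3.5})$ noisy evaluations. The method uses the exponential map and parallel transport, and its subproblem may be computationally hard when $h\not\equiv0$.
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Source & $h$ & Goal & Oracle & Complexity\\ \hline
\cite{LBM} & nonsmooth & stationary point & noisy values & $O(d/\epsilon^4)$\\
\cite{LBM} & $0$ & second-order stationary point & noisy values & $O(d/\epsilon^{3.5}+d^4/\epsilon^{2.5})$\\ \hline
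This paper & nonsmooth & $\epsilon$-local minimizer & exact values & $\Theta(d^2/\epsilon^{1.5})$\\
 & & & noisy values & $\widetilde\Theta(d^2/\epsilon^{2})$\\
 & & & exact gradients & $\Theta(d/\epsilon^{1.5})$\\
 & & & noisy gradients & $\widetilde\Theta(d/\epsilon^{2})$\\ \hline
\end{tabular}
\caption{Worst-case oracle complexities. In the last four rows $L_H$ and $\Delta$ are fixed, $\epsilon$ is small, and $d\gtrsim\epsilon^{-3}\log(1/\epsilon)$. In the noisy cases, $\sigma_H>0$ and $\sigma\ge\sigma_H^2/L_H$ are fixed. A tilde hides one logarithm.}
\end{table}

\section{Preliminaries and Methodology}
We first fix the model. We then give two facts about derivative estimation, one for the upper bound and one for the lower bound. Unmarked norms are Euclidean or operator norms. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{The Oracle Model and Approximate Local Minimizers}
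Let $P_\eta$ be parallel transport along $t\mapsto\Exp_x(t\eta)$, $t\in[0,1]$.

\begin{assumption}\label{a1}
Almost surely, $F(\cdot,\xi)$ is twice continuously differentiable and
\[
\|P_\eta^{-1}\circ\hess F(\Exp_x\eta,\xi)\circ P_\eta-\hess F(x,\xi)\|\le L_H\|\eta\|\qquad\text{for all }x\in\M,\ \eta\in T_x\M .
\]
\end{assumption}

\begin{assumption}\label{a2}
At each $x$, the value, gradient and Hessian of $F(\cdot,\xi)$ are unbiased for those of $f$. Moreover $\E\|\grad F(x,\xi)-\grad f(x)\|^2\le\sigma^2$, and $\|\hess F(x,\xi)-\hess f(x)\|\le\sigma_H$ almost surely.
\end{assumption}

\begin{assumption}\label{a3}
The function $h:\M\to\R\cup\{+\infty\}$ is lower semicontinuous, and the initial point satisfies $p(x_0)-\inf p\le\Delta$.
\end{assumption}

The first two assumptions correspond to those made for the cubic Newton method of \cite{LBM}, with $\Exp$ as the retraction. The $L_g$-smoothness of the samples assumed there gives $\sigma_H\le2L_g$. Assumption~\ref{a1} implies, for $F(\cdot,\xi)$ and hence for $f$,
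\begin{equation}\label{taylor}
\left|F(\Exp_x\eta)-F(x)-\langle\grad F(x),\eta\rangle-\tfrac12\langle\eta,\hess F(x)[\eta]\rangle\right|\le\tfrac{L_H}{6}\|\eta\|^3.
\end{equation}

An algorithm knows $\M$, $h$, $x_0$ and all parameters. Independent samples $\xi_1,\xi_2,\dots$ are hidden from it. A \emph{zeroth-order query} $(x,j)$ returns $F(x,\xi_j)$. A \emph{first-order query} also returns the gradient of $F(\cdot,\xi_j)$ at $x$ and one Hessian-vector product. Queries are adaptive, and computation is unrestricted. The oracle is \emph{exact} if $F(\cdot,\xi)=f$. Throughout we write
\begin{equation}\label{params}
r=\sqrt{\epsilon/L_H},\qquad N=\frac{\Delta}{\epsilon r},\qquad q=1+\frac{\sigma_Hr}{\epsilon},\qquad\text{so that}\quad Nq=\Delta\Big(\frac{\sqrt{L_H}}{\epsilon^{3/2}}+\frac{\sigma_H}{\epsilon^2}\Big).
\end{equation}

\begin{definition}[$\epsilon$-local minimizer]\label{def:lm}
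A point $x$ with $p(x)<\infty$ is an $\epsilon$-local minimizer if $p(x)\le p(y)+\epsilon r$ for all $y\in\M$ with $\dist(x,y)\le r$.
\end{definition}

\begin{remark}
If $h\equiv0$, then by \eqref{taylor} every point with $\|\grad f\|\le\epsilon/2$ and $\hess f\succeq-\frac12\sqrt{L_H\epsilon}\,I$ is an $\epsilon$-local minimizer. Remark~\ref{rmk:smooth} shows how our algorithm recovers these usual conditions, up to constants. If $h$ is nonsmooth, an exact local minimizer with a very small basin need not be an $\epsilon$-local minimizer. For this reason Theorem~\ref{thm:lower} treats both notions on the orthant.
\end{remark}

\subsection{Estimating the Whole Hessian}
Identify $T_x\M$ with $\R^d$ through an orthonormal frame $e_1,\dots,e_d$. Write $\hat F(\eta)=F(\Exp_x\eta,\xi)$, and for $\mu>0$ define
\begin{align*}
g_\mu(x,\xi)_i&=\big(4\hat F(\mu e_i)-\hat F(2\mu e_i)-3\hat F(0)\big)/(2\mu),\\
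H_\mu(x,\xi)_{ij}&=\big(\hat F(\mu e_i+\mu e_j)-\hat F(\mu e_i)-\hat F(\mu e_j)+\hat F(0)\big)/\mu^2.
\end{align*}
The first estimator takes $2d+1$ evaluations, and the two together take $(d+1)(d+2)/2$. Both are exact for quadratics. By \eqref{taylor}, their entries have errors at most $L_H\mu^2$ and $2L_H\mu$, so
\begin{equation}\label{fd}
\|g_\mu(x,\xi)-\grad F(x,\xi)\|\le\sqrt d\,L_H\mu^2,\qquad\|H_\mu(x,\xi)-\hess F(x,\xi)\|\le2dL_H\mu .
\end{equation}
With first-order queries, let $g_\mu$ be the sample gradient, and let $H_\mu$ be the symmetric part of the matrix with columns $(P_{\mu e_i}^{-1}\grad F(\Exp_x\mu e_i,\xi)-\grad F(x,\xi))/\mu$. These take $1$ and $d+1$ queries, and \eqref{fd} still holds.

\subsection{A Sparse Direction That Cannot Be Estimated Cheaply}
Let $\mathbb S$ be the space of symmetric $n\times n$ matrices with the Frobenius inner product. Let $W=(X+X^\top)/(2\sqrt n)$, where $X$ has independent standard Gaussian entries, so that $\sqrt n\,W$ is a standard Gaussian vector in $\mathbb S$. Independently, let $\theta\in\{0,1\}^n$ have independent Bernoulli$(\delta)$ entries, where $0<\delta<1/2$. Put
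\begin{equation}\label{spike}
v=\frac{\theta}{\sqrt{\delta n}},\qquad Y=vv^\top+300\,W,\qquad Y^j=Y+300\,\nu W^j,\qquad b(x)=\frac{\|x\|_1}{\sqrt n}.
\end{equation}
Here $W^1,W^2,\dots$ are independent copies of $W$, and $\nu\ge0$ is a noise level. The matrix $300\,W$ is much larger than $vv^\top$, but it is negligible on vectors with small $b(x)$.

\begin{lemma}\label{lem:regular}
For each $\gamma\in(0,1/20]$ there is $b_0\in(0,1]$, depending only on $\gamma$, with the following property. For fixed $\delta$, except with probability exponentially small in $n$, we have $\|v\|^2\in[0.99,1.01]$, $\|W\|\le3$, and
\begin{equation}\label{quiet}
300\,|x^\top Wy|\le\gamma/100\qquad\text{whenever }\|x\|,\|y\|\le3\text{ and }b(x),b(y)\le b_0 .
\end{equation}
\end{lemma}
We call such a pair $(v,W)$ \emph{regular}. It satisfies $\|Y\|\le1000$ and $b(v)=\sqrt\delta\|v\|^2\le2\sqrt\delta$.

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
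The first two claims are standard \cite{Ver}. Let $\mathcal K=\{\|x\|\le3,\ b(x)\le b_0\}$, and let $g$ be a standard Gaussian vector. Splitting the entries of $g$ at a level $t$ gives
\[
n^{-1/2}\,\E\sup_{x\in\mathcal K}\langle g,x\rangle\le tb_0+3\big(\E\, g_1^21_{|g_1|>t}\big)^{1/2}.
\]
This is arbitrarily small if we take $t$ large and then $b_0$ small. By Chevet's inequality \cite[Section 8.7]{Ver}, the mean of $n^{-1/2}\sup_{x,y\in\mathcal K}x^\top Xy$ is at most $C$ times this quantity. That supremum is a $9/\sqrt n$-Lipschitz function of $X$, so Gaussian concentration gives \eqref{quiet}.
\end{proof}

The next bound is proved in Appendix~\ref{app:bern}.

\begin{lemma}\label{lem:bern}
For each $\Lambda\ge1$ there is $\tau_0>0$ with the following property. Let $S\succeq0$ satisfy $\|S\|\le\Lambda$, and $S_{aa}\le1/2$ for all but $e^{-2\Lambda}n$ indices $a$. Let $\chi_1,\dots,\chi_n$ be independent, each Bernoulli$(\tau)$ or identically zero, with $\tau\le\tau_0$. Then $\E\exp(\chi^\top S\chi)\le e^{3\tau n}$.
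\end{lemma}

A \emph{measurement} is a number $\langle A,Y^j\rangle$, with $A\in\mathbb S$ and $j$ chosen by the algorithm. The constant unit vector has inner product about $\sqrt\delta$ with $v$. We show that doing seven times better takes quadratically many measurements.

\begin{proposition}\label{prop:hide}
For each $\delta\in(0,1/2)$ there is $c_\delta\in(0,1)$ such that the following holds for all $n$ large enough in terms of $\delta$. Suppose an algorithm makes $Q\le c_\delta n^2\max\{1,\nu^2\}$ adaptive measurements. For $0\le i\le Q$, let $x_i$ be a vector in the unit ball determined by the first $i$ answers. Then
\[
\Prob\Big(\max_i|\langle x_i,v\rangle|\ge7\sqrt\delta\Big)\le(Q+1)e^{-c_\delta n}.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
We may assume that the algorithm is deterministic. The idea is to delete a small random part of the support of $v$. Until the algorithm finds a vector correlated with $v$, it hardly notices the deletion. On the other hand, a correlated vector would help to locate the deleted part.

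\emph{Step 1: orthogonalization.} Consider the vector $\sqrt n\,(Y/300,W^1,W^2,\dots)$, which given $v$ is Gaussian with identity covariance. Up to scaling, a measurement is its inner product with $(A,0,\dots,0,\nu A,0,\dots)$. Apply the Gram--Schmidt process to these vectors as they arrive. Let $A_i\in\mathbb S$ be the first block of the $i$-th resulting unit vector, and let $A_i=0$ for a redundant measurement. By rotation invariance, the experiment is equivalent to observing
\begin{equation}\label{obs}
y_i=\tfrac{\sqrt n}{300}\langle A_i,vv^\top\rangle+z_i,\qquad i=1,\dots,Q.
\end{equation}
Here $A_i$ is a function of $y_1,\dots,y_{i-1}$, and the $z_i$ are independent standard Gaussians, independent of $v$. For every sequence of answers,
\begin{equation}\label{bessel}
\sum_i\langle A_i,A\rangle^2\le\|A\|_F^2\quad\text{for all }A\in\R^{n\times n},\qquad\quad\sum_i\|A_i\|_F^2\le c_\delta n^2.
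\end{equation}
The first bound is Bessel's inequality. The second sum is clearly at most $Q$. If $\nu>0$, choose for each $j$ an orthonormal basis of the span of the matrices applied to $Y^j$, and let $\Gamma$ be the Gram matrix of all these basis elements. The corresponding measurement vectors have Gram matrix $\Gamma+\nu^2I$. The second sum therefore equals $\Tr(\Gamma(\Gamma+\nu^2I)^{-1})\le\Tr\Gamma/\nu^2\le Q/\nu^2$. This proves \eqref{bessel}.

\emph{Step 2: reduction to one vector.} For $a\le n$ let $B_{a,i}=\sum_{j\le i}A_je_ae_a^\top A_j$. By \eqref{bessel}, $0\preceq B_{a,i}\preceq I$ and $\sum_a\Tr B_{a,i}\le c_\delta n^2$. Call $a$ \emph{light at time $i$} if $\Tr B_{a,i}\le\sqrt{c_\delta}\,n$. All but $\sqrt{c_\delta}\,n$ indices are light. Define the event
\[
\mathcal G_i=\big\{\|v\|^2\le2,\text{ and }v^\top B_{a,i}v\le200\delta\text{ for all $a$ light at time $i$}\big\}.
\]
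Put $\Lambda=\delta^{-2}$, take $\tau_0$ from Lemma~\ref{lem:bern}, and let $\pi=\min\{\delta^2/4,\tau_0\}$. We require $\sqrt{c_\delta}\le e^{-2\Lambda}$. In Step 3 we show that every $x$ in the unit ball that is determined by $y_1,\dots,y_i$ satisfies
\begin{equation}\label{onevector}
\Prob\big(\mathcal G_i\text{ and }|\langle x,v\rangle|\ge7\sqrt\delta\big)\le2e^{-\pi\delta n}.
\end{equation}

Assume this for now. For $a$ light at time $i+1\le Q$, the eigenvectors of $B_{a,i+1}$ with eigenvalue above $\delta$ span a space of dimension at most $\sqrt{c_\delta}\,n/\delta$. Let $\mathcal X_i$ consist of $x_i$ and a $1/2$-net of the unit sphere of each such space. This list is determined by $y_1,\dots,y_i$, and it has at most $1+n5^{\sqrt{c_\delta}n/\delta}$ elements.

Suppose that $\|v\|^2\le2$, and let $i$ be the first time at which some $x\in\mathcal X_i$ has $|\langle x,v\rangle|\ge7\sqrt\delta$. Then $\mathcal G_i$ holds. This is trivial for $i=0$. For $i\ge1$, the nets in $\mathcal X_{i-1}$ give $v^\top B_{a,i}v\le(14\sqrt\delta)^2+2\delta$ for light $a$. Hence the probability in the proposition is at most
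\[
e^{-\delta n/3}+2(Q+1)\big(1+n5^{\sqrt{c_\delta}n/\delta}\big)e^{-\pi\delta n},
\]
which gives the claim when $c_\delta$ is small enough.

\emph{Step 3: proof of \eqref{onevector}.} Mark each element of the support of $\theta$ independently with probability $\pi$. Let $\chi$ be the indicator of the marked set and $|\chi|$ its size. Put $v'=(\theta-\chi)/\sqrt{\delta n}$. Given $v'$, the entries of $\chi$ vanish on the support of $v'$. Elsewhere they are independent Bernoulli$(\tau)$, with $\tau=\pi\delta/(1-\delta+\pi\delta)\le2\pi\delta\le\tau_0$.

Write $y=(y_1,\dots,y_i)$ and $\Phi=\prod_a(1+\sqrt n|x_a|)^{\chi_a}$, where $x_a$ is the $a$-th entry of $x$. If $|\langle x,v\rangle|\ge7\sqrt\delta$, the inequality $\log(1+t)\ge t-t^2/2$ for $t\ge0$ gives
\[
\E[\Phi\mid\theta,y]=\prod_{a:\theta_a=1}(1+\pi\sqrt n|x_a|)\ge\exp(7\pi\delta n-\pi^2n/2)\ge e^{6\pi\delta n}.
\]
If we reweight the conditional law of $\chi$ by $\Phi$, the mean of $|\chi|$ is at most $\pi\sum_a(1+\sqrt n|x_a|)\le2\pi n\le\delta^2n/2$. So the event $|\chi|\le\delta^2n$ carries at least half of the conditional expectation. With $\mathcal G'=\mathcal G_i\cap\{|\chi|\le\delta^2n\}$, we obtain
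\begin{equation}\label{tilt}
\Prob\big(\mathcal G_i\text{ and }|\langle x,v\rangle|\ge7\sqrt\delta\big)\le2e^{-6\pi\delta n}\,\E[\Phi1_{\mathcal G'}].
\end{equation}

Let $\Prob_0$ be the law under which $(v',\chi)$ has the same distribution, but \eqref{obs} is generated from $v'$ instead of $v$. Under $\Prob_0$, the vectors $\chi$ and $y$ are independent given $v'$. We have $d\Prob/d\Prob_0=e^{U-V/2}$, where
\[
m_j=\tfrac{\sqrt n}{300}\langle A_j,vv^\top-v'v'^\top\rangle,\qquad U=\sum_{j\le i}m_j\big(y_j-\tfrac{\sqrt n}{300}\langle A_j,v'v'^\top\rangle\big),\qquad V=\sum_{j\le i}m_j^2 .
\]
Since $\E_0e^{4U-8V}=1$, H\"older's inequality gives
\begin{equation}\label{holder}
\E[\Phi1_{\mathcal G'}]=\E_0\big[\Phi\cdot e^{U-2V}\cdot e^{3V/2}1_{\mathcal G'}\big]\le(\E_0\Phi^2)^{1/2}\big(\E_0e^{6V}1_{\mathcal G'}\big)^{1/4}.
\end{equation}
Conditioning on $(v',y)$ and using $\sum_a(2\sqrt n|x_a|+nx_a^2)\le3n$, we get $\E_0\Phi^2\le e^{3\tau n}$. For the last factor, expand $v=v'+\chi/\sqrt{\delta n}$ and use \eqref{bessel}. This gives $6V\le\chi^\top S\chi$, where
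\[
S=\frac{48}{300^2\,\delta}\sum_{j\le i}A_jv'v'^\top A_j+\frac{12}{300^2\,\delta^2n}\mathbf 1\mathbf 1^\top
\]
is a function of $(v',y)$. On $\mathcal G'$ we have $\|v'\|^2\le2$, so $\|S\|\le\Lambda$. We also have $\|v-v'\|^2\le\delta$, so $v'^\top B_{a,i}v'\le402\delta$ for light $a$. For these indices $S_{aa}\le48\cdot402/300^2+1/(\delta^2n)\le1/2$. Thus on $\mathcal G'$ the matrix $S$ satisfies the hypotheses of Lemma~\ref{lem:bern}. Conditioning on $(v',y)$ again, $\E_0e^{6V}1_{\mathcal G'}\le e^{3\tau n}$.

The right side of \eqref{holder} is therefore at most $e^{9\tau n/4}\le e^{5\pi\delta n}$, and \eqref{tilt} gives \eqref{onevector}.
\end{proof}

\section{A Zeroth-order Riemannian Trust-Region Method}\label{sec:upper}
Algorithm~\ref{alg} models $f$ to second order and keeps $h$ exact. For a failure probability $\alpha\in(0,1)$ and a large absolute constant $C$, its parameters are
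\[
K=\lceil q\rceil,\quad\mathcal L=\lceil C\log(2dN/\alpha)\rceil,\quad m_H=K\mathcal L,\quad m_g=\lceil C(1+\sigma^2/\epsilon^2)\rceil,\quad\mu=\frac{r}{64dK}.
\]

\begin{algorithm}[ht]
\caption{Zeroth-order Riemannian Trust-Region Method (\texttt{ZO-RTR})}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in\M$ and an orthonormal frame at $x_0$.
\FOR{$k=0$ \textbf{to} $\lfloor3N\rfloor$}
\STATE Form $\mathcal L$ averages of $g_\mu(x_k,\xi)$, each over $m_g$ fresh samples. Let $g_k$ be one that lies within $\epsilon/24$ of more than half of them (any one, if there is none).
\STATE If $K$ divides $k$, let $H_k$ be the average of $H_\mu(x_k,\xi)$ over $Km_H$ fresh samples. Otherwise let $H_k$ be $H_{k-1}$ plus the average of $H_\mu(x_k,\xi)-H_\mu(x_{k-1},\xi)$ over $m_H$ fresh samples.
\STATE Let $\eta_k$ minimize $M_k(\eta)=\langle g_k,\eta\rangle+\frac12\langle\eta,H_k\eta\rangle+h(\Exp_{x_k}\eta)-h(x_k)$ over $\|\eta\|\le r$.
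\STATE If $M_k(\eta_k)\ge-2\epsilon r/3$, return $x_k$. Otherwise set $x_{k+1}=\Exp_{x_k}\eta_k$ and move the frame by $P_{\eta_k}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $N\ge1$. With probability at least $1-\alpha$, Algorithm~\ref{alg} returns an $\epsilon$-local minimizer. It makes
\[
O\Big(\big(d^2(N+q)q+dN\sigma^2/\epsilon^2\big)\log(2dN/\alpha)\Big)
\]
zeroth-order queries. With an exact oracle, a deterministic version makes $O(d^2N)$ queries. With first-order queries, both bounds are divided by $d$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first show that, with probability at least $1-\alpha$, every iteration satisfies
\begin{equation}\label{accurate}
\|g_k-\grad f(x_k)\|\le\epsilon/16,\qquad\|H_k-\hess f(x_k)\|\le\epsilon/(8r).
\end{equation}
By \eqref{fd} and Chebyshev's inequality, each gradient average is within $\epsilon/48$ of $\grad f(x_k)$ with probability at least $3/4$. More than half of them are, except with probability $e^{-\mathcal L/8}$. In that case $g_k$ is within $\epsilon/24$ of one of these, and the first bound holds.

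For the second bound, note that $H_k$ is a signed sum of at most $2K$ averages. By \eqref{fd}, replacing each $H_\mu$ by the sample Hessian changes it by at most $4KdL_H\mu=\epsilon/(16r)$. After this replacement, $H_k-\hess f(x_k)$ is a sum of matrix martingale differences in the transported frames. There are $Km_H$ terms of norm at most $\sigma_H/(Km_H)\le\epsilon/(rm_H)$. By Assumption~\ref{a1}, the remaining terms, at most $Km_H$ of them, have norm at most $2L_Hr/m_H=2\epsilon/(rm_H)$. The squares of these bounds sum to $s^2\le5\epsilon^2/(r^2\mathcal L)$. By the matrix Azuma inequality \cite[Theorem 7.1]{Tropp}, the norm of the sum exceeds $t$ with probability at most $2de^{-t^2/(8s^2)}$. Taking $t=\epsilon/(16r)$ and a union bound over $k$ proves \eqref{accurate}.

By \eqref{taylor} and \eqref{accurate}, for $\|\eta\|\le r$ the change $p(\Exp_{x_k}\eta)-p(x_k)$ differs from $M_k(\eta)$ by at most $(\frac1{16}+\frac1{16}+\frac16)\epsilon r\le\epsilon r/3$. Hence a returned point is an $\epsilon$-local minimizer. Also, each step lowers $p$ by more than $\epsilon r/3$, so there are fewer than $3N$ steps and the algorithm does return a point.

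The algorithm computes $O((N+K)m_H)$ Hessian estimates and $O(N\mathcal Lm_g)$ gradient estimates, which gives the query bounds. With an exact oracle, take $g_k=g_\mu(x_k)$ and $H_k=H_\mu(x_k)$.
\end{proof}

\begin{remark}\label{rmk:smooth}
If $h\equiv0$, Step 5 is the classical trust-region subproblem, and the usual second-order conditions can be met without further queries. At termination, let $\eta$ minimize $M_k(\eta)+L_H\|\eta\|^3$ over $\|\eta\|\le r$. This function is positive on the boundary, so $\eta$ is interior and $\|g_k+H_k\eta\|\le3\epsilon$. By \eqref{accurate} and Assumption~\ref{a1}, $y=\Exp_{x_k}\eta$ satisfies $\|\grad f(y)\|\le4\epsilon$. Applying Definition~\ref{def:lm} and \eqref{taylor} in two opposite directions gives $\hess f(x_k)\succeq-\frac{7\epsilon}{3r}I$, and so $\hess f(y)\succeq-4\sqrt{L_H\epsilon}\,I$. With $\Exp$ as the retraction, this replaces the term $d^4/\epsilon^{2.5}$ of \cite{LBM} by $d^2/\epsilon^2$, at the cost of a logarithmic factor.
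\end{remark}

\section{Lower Bounds}\label{sec:lower}
\subsection{Sparse PCA on the Unit Sphere}
We begin with a fixed accuracy, where the mechanism is easiest to see. On the sphere of radius $R$ centered at the origin, $\langle X,\hess f(z)[X]\rangle=D^2f[X,X]-\|X\|^2\langle\nabla f,z\rangle/R^2$. A parallel unit field along a unit-speed geodesic has ambient derivative of norm at most $1/R$. Differentiating along geodesics, we see that the Riemannian Hessian has Lipschitz constant at most
\begin{equation}\label{sphere}
\sup\big(\|D^3f\|+3\|D^2f\|/R+\|\nabla f\|/R^2\big).
\end{equation}

\begin{proposition}\label{prop:spca}
Consider $p(x)=-x^\top Ax+\lambda\|x\|_1$ on the unit sphere of $\R^{d+1}$, with $A$ symmetric, $\|A\|\le1$, and $L_H=8$. For every sufficiently small $\epsilon$ there are $\lambda_\epsilon,c_\epsilon>0$ such that the following holds for $\lambda=\lambda_\epsilon/\sqrt{d+1}$ and all large $d$. For every randomized algorithm that makes at most $c_\epsilon d^2$ exact evaluations, there is a matrix $A$ for which it finds an $\epsilon$-local minimizer with probability at most $1/d$.
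\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:spca}]
Let $n=d+1$ and $\gamma=r/2$, and take $b_0$ from Lemma~\ref{lem:regular}. Put $\rho=4000/b_0$ and $\sqrt\delta=\gamma/(40\rho)$. For a regular pair, let $1000\,p(x)=-x^\top Yx+\rho b(x)$.

Suppose that $\|x\|=1$ and $|\langle x,v\rangle|<7\sqrt\delta$. Let $y=(x\pm\gamma v)/\sqrt D$, where $D=\|x\pm\gamma v\|^2$ and the sign makes $\pm x^\top Yv\ge0$. Then $\dist(x,y)\le r$, $D-1\in[0.98\gamma^2,1.02\gamma^2]$ and $v^\top Yv\ge0.97$. Hence
\[
y^\top Yy-x^\top Yx\ge\frac{0.97\gamma^2-(D-1)x^\top Yx}{D},\qquad\rho b(y)-\rho b(x)\le-0.48\gamma^2\rho b(x)+\frac{\gamma^2}{20}.
\]
If $b(x)\le b_0$, then $|x^\top Yx|\le0.01$ by \eqref{quiet}. If $b(x)>b_0$, then $\rho b(x)\ge4000$ while $|x^\top Yx|\le1000$. In both cases $p(x)-p(y)\ge\gamma^2/2000$. For small $\epsilon$ this exceeds $\epsilon r=64\gamma^3$.

So every $\epsilon$-local minimizer has $|\langle x,v\rangle|\ge7\sqrt\delta$. An evaluation is one measurement of $Y$. Lemma~\ref{lem:regular} and Proposition~\ref{prop:hide} with $\nu=0$ now give the claim, by averaging over $(v,W)$.
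\end{proof}

\subsection{The Joint Bound and the Hard Instance}
\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\epsilon,L_H,\Delta>0$ and $\sigma_H\ge0$. Define $r,N,q$ by \eqref{params}, and suppose that $N\ge Cq$ and $d\ge CN^2\log N$. Consider any of the settings
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\M$ is a sphere centered at $0$ in $\R^{d+1}$, of radius $\Theta(r\sqrt{Nq})$, and $h=\lambda\|\cdot\|_1$;
\item $\M=\R^d$ and $h=\lambda\|\cdot\|_1$;
\item $\M=\R^d$ and $h$ is the indicator of the nonnegative orthant.
\end{enumerate}
The radius, the weight $\lambda=\Theta(\epsilon/\sqrt d)$ and $x_0$ are fixed in the proof in terms of the parameters. Let a randomized algorithm make at most $c\,d^2Nq$ zeroth-order queries, or at most $c\,dNq$ first-order queries. Then there is an instance satisfying Assumptions~\ref{a1}--\ref{a3}, with $\sigma=\sigma_H^2/L_H$, on which it returns an $\epsilon$-local minimizer with probability at most $1/d$. The oracle is exact if $\sigma_H=0$.

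In setting (c), the conclusion remains true if every point within distance $r$ of an exact local minimizer also counts as a success.
\end{theorem}

Placing $T$ copies of the instance of Proposition~\ref{prop:spca} on disjoint blocks of coordinates would give only $T(d/T)^2$. Instead, all stages will share one block $x\in\R^n$ with $n\ge d/2$. A second, small block $u$ records progress. In stage $t$, finding a sparse vector $v_t$ reveals a hidden direction $w_t$ in the $u$ block. Moving a distance $2\ell$ along $w_t$ then replaces the matrix of stage $t$ by that of stage $t+1$. This slow replacement leaves room for noise of level $\ell$ while the sample Hessians stay Lipschitz. Each stage uses $O(\ell)$ of the initial gap, and with that noise it costs $\Omega(n^2\ell^2)$ queries.

We work in normalized units and rescale at the end. Fix a smooth even function $\omega:\R\to[0,1]$ that is nondecreasing on $[0,\infty)$, vanishes on $[-1,1]$, and equals $1$ outside $(-2,2)$. Let $\Pi_R(y)=(1-\omega(\|y\|/R))y$. This map is the identity for $\|y\|\le R$, and
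\[
\|\Pi_R(y)\|\le\min\{\|y\|,2R\},\qquad\|D^j\Pi_R\|\le CR^{1-j}\quad(j=1,2,3).
\]

Let $T\ge1$, $\ell\ge4$ and $\nu\in\{0,\ell\}$. Take $T$ independent copies $(v_t,W_t,Y_t,Y_t^j)$ of \eqref{spike}. Split $u\in\R^{Tk}$ into $T$ blocks of size $k$. Let $w_t$ have independent uniform entries $\pm k^{-1/2}$ on block $t$ and zeros elsewhere. Put
\[
s_t=\langle w_t,\Pi_{2R}(u)\rangle,\qquad\Psi(s)=\int_0^{|s|}\omega(4y)\big(1-\omega(y/(4\ell))\big)\,dy .
\]
Then $\Psi=0$ on $[-\frac14,\frac14]$, $\Psi'=1$ on $[\frac12,4\ell]$, and $0\le\Psi\le8\ell$. Define \emph{gates} $G_1,\dots,G_T$ by
\[
\varphi_0=1,\qquad\varphi_t=\omega(s_t/\ell)^2,\qquad Z_t=\sum_{j=t}^T\varphi_j,\qquad G_t=\omega(2Z_{t-1})-\omega(2Z_t).
\]
They are nonnegative, their sum is at most $1$, and $G_t=0$ if $\varphi_{t-1}=0$. The hard function is
\begin{align}
\bar f(x,u)&=\big(\tfrac12+C_0\,\omega(\|x\|)\big)\|x\|^2+\kappa\|u\|^2-\sum_{t=1}^T\Psi(s_t)-J(x,s),\label{hard}\\
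J(x,s)&=\sum_{t=1}^TG_t(s)\Big[\Pi_\ell(x)^\top Y_t\,\Pi_\ell(x)+\Gamma_t(x,s_t)\Big],\notag\\
\Gamma_t(x,s_t)&=\beta\,\omega\big(20\langle v_t,\Pi_4(x)\rangle\big)(1-\cos s_t).\notag
\end{align}
The sample function $\bar F(\cdot,\xi_j)$ is obtained by replacing each $Y_t$ by $Y_t^j$. Here we \emph{truncate} the noise, replacing $W_t^j$ by $0$ if its norm exceeds $3$. By symmetry the samples are unbiased. An instance is regular if all pairs $(v_t,W_t)$ are regular.

The three settings are realized as follows, with $n$ chosen so that $\dim\M=d$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item The variable $(x,u,z_0)$ lies on the sphere of radius $R$, and $\bar f$ ignores $z_0\in\R$. The penalty is $\rho\|\cdot\|_1/\sqrt n$, and the initial point is $(0,0,R)$.
\item The variable is $(x,u)$, the penalty is $\rho\|\cdot\|_1/\sqrt n$, and the initial point is $0$.
\item The variable is $(x,u^+,u^-)\ge0$, and $u=u^+-u^-$. We add $\rho\langle\mathbf 1,x\rangle^2/n$ to $\bar f$ and $\bar F$. The initial point is $0$.
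\end{enumerate}

Write $\partial=\langle x,\nabla_x\rangle$ for the radial derivative in $x$. The following bounds are proved in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
There are absolute constants $C_0,C_1\ge1$, $\beta\in(0,1/50]$ and $\ell_0\ge4$ such that the following holds for every regular instance with $\ell\ge\ell_0$, $0\le\kappa\le1$, $\rho\ge0$ and $R\ge\ell\sqrt T$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item $|J|\le C_0\|x\|^2$, $|\partial J|\le C_0\|x\|^2$ and $|\partial\Gamma_t|\le\|x\|^2/10$.
\item $\|\nabla_sJ\|\le1/4$ when $\|x\|\le4$.
\item In each setting, Assumptions~\ref{a1}--\ref{a3} hold with $(L_H,\sigma_H,\sigma,\Delta)=(C_1,C_1\nu,C_1\nu^2,C_1\ell T)$.
\end{enumerate}
\end{lemma}

We now fix the remaining constants in order. Let $\gamma=\min\{1/20,\beta/(128C_1)\}$, and take $b_0$ from Lemma~\ref{lem:regular}. Put
\begin{equation}\label{constants}
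\rho=\frac{4(9C_0+1)}{b_0^2},\quad\sqrt\delta=\frac{\gamma}{40\rho},\quad\kappa=\frac{\beta\gamma^2}{200\ell},\quad R=C_2\ell\sqrt T,\quad k=\lceil4096R^2\log d\rceil,
\end{equation}
where $C_2$ is a sufficiently large absolute constant. Thus $\gamma,b_0,\rho,\delta$ are absolute constants, with $2\sqrt\delta\le b_0$ and $56\sqrt\delta<1/20$.

\subsection{The Landscape of the Hard Instance}
Let $\mathcal T$ be the set of points with $\|u\|\le R$ and $|\langle w_T,u\rangle|\ge1/2$.

\begin{lemma}\label{lem:land}
Let the instance be regular, let $n\ge d/2$, and let $k/n$ be below a small absolute constant. In each setting, from every feasible point outside $\mathcal T$, some feasible move of length at most $2\gamma$ lowers the objective by at least $\beta\gamma^2/8$. In setting (c), every exact local minimizer lies in $\mathcal T$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:land}]
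Let $E(x,u)=\bar f(x,u)+\rho b(x)^i$, with $i=1$ in settings (a) and (b), and $i=2$ in setting (c). We first lower $E$ by at least $\beta\gamma^2/4$, ignoring the sphere constraint. To \emph{shrink} $x$ means to multiply it by $e^{-\vartheta}$, where $\vartheta=\gamma^2/(2+2\|x\|^2)$. This changes both $x$ and $\|x\|^2$ by at most $\gamma^2$. It lowers $E$ by at least $\vartheta$ times the minimum of $\partial E$ along the way. Set $\sgn0=1$. In each case below, we assume that no earlier case applies.

\emph{Case 1: $\|x\|\ge3$.} Shrink $x$. At each point $x'$ on the way, Lemma~\ref{lem:smooth}(i) gives $\partial E\ge\|x'\|^2\ge(1+\|x\|^2)/2$. So $E$ falls by at least $\gamma^2/4$.

From now on $\|x\|<3$. Hence $\vartheta\ge\gamma^2/20$, and $\Pi_\ell$ and $\Pi_4$ act as the identity.

\emph{Case 2: $b(x)\ge b_0$.} Shrink $x$. On the way $\partial E\ge\rho(b_0/2)^2-9C_0=1$, so $E$ falls by at least $\gamma^2/20$.

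\emph{Case 3: $\|u\|>R$.} Move $u$ a distance $\gamma$ towards $0$. By Lemma~\ref{lem:smooth}(ii), the slope of $E$ is at most $-\kappa R+C\sqrt T$. This is at most $-1$ for large $C_2$.

From now on $s_j=\langle w_j,u\rangle$, before and during the move.

\emph{Case 4: $1/2\le|s_j|\le3\ell$ for some $j$.} Add $\gamma\sgn(s_j)w_j$ to $u$. The slope of $E$ is at most $-1+1/4+8\kappa\ell\le-1/2$.

In the remaining cases each $|s_j|$ is below $1/2$ or above $3\ell$. Also $|s_T|<1/2$, because the point is outside $\mathcal T$. Let $t-1$ be the last index $j$ with $|s_j|>3\ell$, and let $t=1$ if there is none. Then $G_t=1$ and all other gates vanish, and this stays true during the moves below. Put $a=\langle v_t,x\rangle$.

\emph{Case 5: $|a|\ge1/10$.} Add $\gamma\sgn(s_t)w_t$ to $u$. Then $\Gamma_t$ grows by at least $\beta(1-\cos\gamma)\ge\beta\gamma^2/3$, and $\Psi(s_t)$ does not decrease. The term $\kappa\|u\|^2$ grows by at most $2\kappa\gamma\le\beta\gamma^2/12$.

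\emph{Case 6: $\|x\|\ge1/2$.} Shrink $x$. Since $|a|<1/10$ and $b(x)<b_0$, \eqref{quiet} and Lemma~\ref{lem:smooth}(i) give $\partial E\ge0.9\cdot0.24-0.02-\gamma/50\ge1/10$ on the way. So $E$ falls by at least $\gamma^2/200\ge\beta\gamma^2/4$.

\emph{Case 7: $\|x\|<1/2$.} Add $\gamma\sgn(a)v_t$ to $x$. The norm of $x$ stays below $1$. With $V=\|v_t\|^2$, the function $\frac12\|x\|^2-\langle v_t,x\rangle^2$ changes by
\[
\gamma|a|(1-2V)+\gamma^2V(\tfrac12-V)\le-0.48\gamma^2.
\]
By \eqref{quiet}, the term containing $W_t$ changes by at most $0.03\gamma^2$. The term $\Gamma_t$ does not decrease, and the penalty grows by at most $2\rho\gamma b(v_t)\le\gamma^2/10$. So $E$ falls by at least $\gamma^2/3$.

\emph{Feasibility.} In setting (c) we have $a\ge0$ and $v_t\ge0$, so the moves keep $x\ge0$. Any change of $u$ is realized, with the same length, by increasing entries of $u^+$ and $u^-$.

In settings (a) and (b), the penalty on $u$ grows by at most $\rho\gamma\sqrt{k/n}\le\beta\gamma^2/32$. This settles (b).

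In setting (a), Case 3 does not occur, but we must return to the sphere. After shrinking $x$, we increase $|z_0|$ by at most $\gamma$, at a cost of at most $\rho\gamma/\sqrt n\le\beta\gamma^2/32$. The moves of Cases 4, 5 and 7 change the squared norm by at most $\ell$. Radial projection then moves the point by at most $\ell/R$. Where $\|x\|\le4$ and $\|u\|\le2R$, the objective has Lipschitz constant at most $C\sqrt T+2\rho+4\kappa R$. So projection costs at most $(C+2\rho)/C_2+4\kappa\ell\le\beta\gamma^2/16$ for large $C_2$. In all cases the chord has length at most $1.2\gamma$, and the geodesic distance is at most $2\gamma$.

\emph{Exact local minimizers in setting (c).} Cases 1--4 and 6 provide a feasible direction of negative slope. In Case 5, the function $\kappa s^2-\beta(1-\cos s)-\Psi(s)$ is strictly decreasing in $|s|\in[0,1]$. In Case 7, note that $4\rho\sqrt\delta\le0.005$. There are four possibilities.
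\begin{itemize}[noitemsep]
\item If $x=0$, then $E(yv_t,u)-E(0,u)\le-y^2/3$ for small $y>0$.
\item If $x\ne0$ and $b(x)\ge b_0\|x\|$, then $\partial E\ge(2\rho b_0^2-C_0)\|x\|^2>0$.
\item If $b(x)<b_0\|x\|$ and $a\le\|x\|/2$, then \eqref{quiet} applies to $x/\|x\|$, and $\partial E\ge(0.9-0.5-0.01)\|x\|^2>0$.
\item If $b(x)<b_0\|x\|$ and $a>\|x\|/2$, then the slope along $v_t$ is at most $a(1-2V)+0.01\|x\|+4\rho\sqrt\delta\|x\|<0$.
\end{itemize}
None of these points is a local minimizer.
\end{proof}

\subsection{Each Stage Must Be Paid For}
Let $Q_0=\lfloor c_\delta n^2\max\{1,\nu^2\}\rfloor$ for zeroth-order queries, and $Q_0=\lfloor c_\delta n\max\{1,\nu^2\}/2\rfloor$ for first-order queries. Queries may be placed anywhere in the ambient space.

\begin{lemma}\label{lem:chain}
Let $d$ be large, $d/2\le n\le d$ and $T\ell\le\sqrt d$. Run any algorithm on the random instance, without conditioning on regularity and without truncation. With probability at least $1-d^{-3}$, its first $TQ_0$ queries all satisfy $|s_T|<1/4$.
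\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Fix the internal randomness of the algorithm, and note that $TQ_0\le d^3$. Define $\bar F^{(t)}$ from $\bar F$ by setting $s_j=0$ for all $j\ge t$. This removes $\Gamma_t$ and all stages after $t$. The functions $\bar F$ and $\bar F^{(t)}$ agree in a neighborhood of every point at which
\begin{equation}\label{agree}
|s_j|<\tfrac14\text{ for all }j\ge t,\qquad\text{and}\qquad\Big(|s_{t-1}|<\tfrac14\ \text{ or }\ |\langle v_t,\Pi_4(x)\rangle|<\tfrac1{20}\Big).
\end{equation}
Here we use the convention $s_0=\infty$. Let \emph{run $t$} consist of the first $TQ_0$ queries that the algorithm makes when it is answered by $\bar F^{(t)}$. Let $i_t$ be the index of the first query of run $t$ with $|s_{t-1}|\ge1/4$, and let $i_t=\infty$ if there is none. We exclude two kinds of events.

The first is that some query of run $t$ has $|s_j|\ge1/4$ for some $j\ge t$. Run $t$ is independent of these $w_j$, and $\|\Pi_{2R}(u)\|\le4R$. By Hoeffding's inequality, each run, query and index $j$ contributes at most $2e^{-k/(512R^2)}\le2d^{-8}$. The total is at most $2d^{-4}$.

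The second is that some query of run $t$ with index in $[i_t,i_t+Q_0)$ has $|\langle v_t,\Pi_4(x)\rangle|\ge1/20$. Condition on everything except $v_t$, $W_t$ and the $W_t^j$. The answers before query $i_t$ do not depend on these variables, because $G_t$ vanishes near those queries. Each later value is determined by one measurement, $\Pi_\ell(x)^\top Y_t^j\Pi_\ell(x)$. Each first-order answer is determined by the products of $Y_t^j$ with two known vectors, hence by $2n$ measurements. Apply Proposition~\ref{prop:hide} to the vectors $\Pi_4(x)/8$. Since $56\sqrt\delta<1/20$, these events have total probability at most $T(d^3+1)e^{-c_\delta n}$.

Suppose that none of these events occurs. We show by induction on $t$ that the first $tQ_0$ true queries have $|s_j|<1/4$ for all $j\ge t$. For $t\ge2$, the induction hypothesis shows that the first $(t-1)Q_0$ true queries satisfy \eqref{agree} with $|s_{t-1}|<1/4$. They are therefore also the first queries of run $t$, and $i_t>(t-1)Q_0$. This inequality is trivial for $t=1$. It follows that $tQ_0<i_t+Q_0$, so the first $tQ_0$ queries of run $t$ all satisfy \eqref{agree}. The true run therefore coincides with run $t$ on these queries, which completes the induction.
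\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Multiply all lengths by $\mathsf b=r/(2\gamma)$, and multiply all values of $\bar F$ and of the penalty by $\mathsf a=L_H\mathsf b^3/C_1=\Theta(\epsilon r)$. By Lemma~\ref{lem:smooth}(iii), the sample Hessians of a regular instance become $L_H$-Lipschitz. The Hessian noise is at most $C\nu\epsilon/r$, the gradient noise is at most $C\nu^2\epsilon$, and the gap is at most $C\ell T\epsilon r$. For a large absolute constant $C_3$, choose
\[
\ell=\max\Big\{\ell_0,\frac{q-1}{C_3}\Big\},\qquad\nu=\begin{cases}\ell&\text{if }\ell>\ell_0,\\0&\text{otherwise,}\end{cases}\qquad T=\Big\lfloor\frac{N}{C_3\ell}\Big\rfloor .
\]
Since $\sigma_H=(q-1)\epsilon/r$ and $\sigma_H^2/L_H=(q-1)^2\epsilon$, Assumptions~\ref{a1}--\ref{a3} hold with the required parameters. The condition $N\ge Cq$ gives $T\ge1$, so $\ell=\Theta(q)$ and $T=\Theta(N/q)$. Also $Tk=O(N^2\log d)$. This is an arbitrarily small fraction of $d$ when the constant in $d\ge CN^2\log N$ is large. Thus Lemmas~\ref{lem:land} and~\ref{lem:chain} apply. The radius $\mathsf bR$ and the weight $\lambda=\mathsf a\rho/(\mathsf b\sqrt n)$ have the stated orders.

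The move in Lemma~\ref{lem:land} now has length at most $r$. It lowers $p$ by at least
\[
\frac{\mathsf a\beta\gamma^2}{8}=\frac{\beta}{64\gamma C_1}\,\epsilon r\ge2\epsilon r.
\]
So on a regular instance every $\epsilon$-local minimizer lies in $\mathcal T$, and in setting (c) so does every exact local minimizer. A displacement of length $r$ changes the normalized vector $u$ by at most $2\sqrt2\gamma<1/4$. Hence every successful output has $|s_T|\ge1/4$.

Consider an algorithm with fewer than $TQ_0$ queries, and count its output as one more query. After relabeling, it uses only the first $d^3$ samples. By Lemma~\ref{lem:regular}, except with probability $d^{-3}$, the instance is regular and none of these samples is truncated. By Lemma~\ref{lem:chain}, the probability that the instance is regular and the algorithm succeeds is therefore at most $2d^{-3}$. So on some regular instance the algorithm succeeds with probability at most $1/d$.

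Finally, $\max\{1,\nu^2\}=\Theta(q^2)$. Hence $TQ_0=\Theta(d^2Nq)$ for zeroth-order queries and $TQ_0=\Theta(dNq)$ for first-order queries.
\end{proof}

\section{Conclusions}
We determined the worst-case oracle complexity of finding an $\epsilon$-local minimizer of \eqref{problem} in high dimension, up to a constant for exact oracles and up to a logarithm for noisy ones. An $\ell_1$ penalty or a sign constraint raises the dependence on the dimension from nearly linear to quadratic. For these problems, no algorithm avoids the cost of estimating Hessians.

Several questions remain. The constant in our lower bound is extremely small, and we do not know the complexity when $d$ is well below $N^2\log N$. On the unit sphere we prove the factor $d^2$ only at a fixed accuracy. Our lower bounds do not cover weaker second-order conditions, such as those that test only the active manifold.

\appendix
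\section{Proof of Lemma~\ref{lem:bern}}\label{app:bern}
By the Cauchy--Schwarz inequality, it suffices to bound the exponential moments of twice the diagonal part and twice the off-diagonal part of $\chi^\top S\chi$, each by $e^{3\tau n}$. For the diagonal part,
\[
\E\exp\Big(2\sum_aS_{aa}\chi_a\Big)\le\exp\Big(\tau\sum_a(e^{2S_{aa}}-1)\Big)\le\exp\big(\tau n(e-1)+\tau n\big).
\]
For the off-diagonal part, put $\zeta=1/(64\Lambda^2)$ and $\tau_0=\zeta e^{-1/\zeta}(\log2)^2$. Then
\begin{equation}\label{scalar}
\log\big(1+\tau(e^y-1)\big)\le\tau+\zeta y^2\qquad\text{for all }y\in\R.
\end{equation}
Indeed, the left side is at most $\tau$ if $y\le\log2$, at most $\tau e^{1/\zeta}\le\zeta y^2$ if $\log2<y\le1/\zeta$, and at most $y\le\zeta y^2$ otherwise.

For a uniformly random subset $I\subset\{1,\dots,n\}$, we have $2\sum_{a\ne a'}S_{aa'}\chi_a\chi_{a'}=8\,\E_I\,\chi_I^\top S\chi_{I^c}$. By Jensen's inequality it suffices to treat a fixed $I$. Condition on $\chi_{I^c}$, and apply \eqref{scalar} to the entries of $y=8S\chi_{I^c}$. Since $\zeta\|y\|^2\le|\chi_{I^c}|$,
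\[
\E\exp(8\chi_I^\top S\chi_{I^c})\le e^{\tau n}\,\E e^{|\chi_{I^c}|}\le e^{\tau n+(e-1)\tau n}\le e^{3\tau n}.
\]
This proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
\emph{Gates.} Let $D_e$ be the derivative along a unit vector $e\in\R^T$. We claim that
\begin{equation}\label{gates}
\sum_t|D_e^jG_t|\le C\ell^{-j},\qquad j=0,1,2,3.
\end{equation}
Write $G_t=2\varphi_{t-1}\int_0^1\omega'(2Z_t+2y\varphi_{t-1})\,dy$. This vanishes near every point at which $Z_t>1$. Let $t_0\ge1$ be the least index with $Z_{t_0}\le1$, so that $\sum_{t\ge t_0-1}\varphi_t\le2$. We have $|D_e\varphi_t|\le C\ell^{-1}\sqrt{\varphi_t}\,|e_t|$, and $|D_e^j\varphi_t|\le C\ell^{-j}|e_t|^j$ for $j=2,3$. Hence
\[
\sum_{t\ge t_0-1}|D_e^j\varphi_t|\le C\ell^{-j},\qquad j=0,1,2,3,
\]
using the Cauchy--Schwarz inequality for $j=1$. For $t\ge t_0$, the $j$-th derivative of the integral is therefore at most $C\ell^{-j}$. The Leibniz rule gives \eqref{gates}.

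\emph{Parts (i) and (ii).} Since $\|Y_t\|\le1000$, the function $\Pi_\ell^\top Y_t\Pi_\ell$ and its radial derivative are bounded by $C\|x\|^2$. Its $j$-th derivative is bounded by $C\ell^{2-j}$ for $j=0,\dots,3$. The function $\Gamma_t$ and its first three derivatives are bounded by $C\beta$, and $\Gamma_t=0$ for $\|x\|\le1/21$. So $|\Gamma_t|+|\partial\Gamma_t|\le C\beta\|x\|^2$. This gives (i) for suitable $C_0$ and $\beta$. If $\|x\|\le4$, then \eqref{gates} gives $\|\nabla_sJ\|\le C/\ell+\beta$, and (ii) follows for large $\ell_0$.

\emph{Part (iii).} By \eqref{gates} and the Leibniz rule, $\|D^jJ\|\le C\ell^{2-j}+C$ in the variables $(x,s)$. The function $\sum_t\Psi(s_t)$ has gradient of norm at most $\sqrt T$, and second and third derivatives of norm at most $C$. The map $u\mapsto s$ has $j$-th derivative at most $CR^{1-j}$, because the $w_t$ are orthonormal. Since $R\ge\ell\sqrt T$, the chain rule gives $\|D^2\bar f\|,\|D^3\bar f\|\le C$ for the function \eqref{hard}. As $\nabla\bar f(0)=0$, also $\|\nabla\bar f\|\le CR$ on the sphere.

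The difference $\bar F-\bar f$ equals $-300\nu\sum_tG_t\,\Pi_\ell^\top W_t^j\Pi_\ell$, with truncated matrices. The same argument bounds its first three derivatives by $C\nu\ell$, $C\nu$ and $C\nu/\ell$, respectively. Since $\nu\in\{0,\ell\}$, this gives $L_H$, $\sigma_H$ and $\sigma$ in setting (b). Setting (a) follows from \eqref{sphere} and the formula for the Hessian that precedes it. In setting (c), the substitution $u=u^+-u^-$ changes only the constants, and the added quadratic affects neither the third derivative nor the noise.

Finally, $\bar f(0)=0$, and $\bar f\ge-4C_0-8\ell T$ by (i). In each setting the penalty is minimized over the feasible set at the initial point. So the initial gap is at most $C\ell T$.\qed

\end{document}
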